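# The Punishment Capacity of the Broadcast Wiretap Channel with Asymmetric Side Information in Games with Public Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of three players tries to hold down the utility of a fourth player in a repeated game. The team's moves become public after each stage, and its only means of private correlation is a finite memoryless broadcast wiretap channel with side information. One member drives the channel at no cost, the other two listen, and the fourth player eavesdrops and may jam. Three results are obtained. First, we prove a lower bound on the min-max level, valid for all utilities and all strategies. It depends on the channel only through a single-letter quantity $C$, a three-party intrinsic information maximized over the input. Second, $C$ is the exact constant for every such channel. We construct one sequence of win-lose games, with one-shot levels at least $1-2^{-m}$, whose long-run levels tend to $\max(0,1-C/E)$ when the channel is used $n\to\infty$ times per stage and $m/n\to E>0$. Third, secure communication does not account for $C$. On a binary-input channel over which no two team members can agree on a secret key, even with public discussion, the min-max level of these games falls from nearly $1$ to nearly $0$.

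## I. Introduction

Since the work of Shannon [2], Wyner [3], and Csiszár and Körner [4], the secrecy offered by a channel has been measured by the number of bits it can deliver reliably and confidentially. Repeated games give secrecy another use. Players who punish an opponent do better when their moves are correlated in a way she cannot predict. The lowest utility they can impose is her min-max level.

Several works compute this level by entropy methods. Gossner and Tomala [5] treat teams whose members observe each other's actions and the opponent's signal, and the authors of [6] remove the second requirement. Cuff [7] treats two players joined by a noiseless secure link. For noisy private signals, Gossner and Hörner [8] characterize the monitoring structures under which the long-run and one-shot levels coincide for all utilities. Under an identifiability assumption, they also show that the two levels are close when their condition nearly holds.

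Our starting point is the paper of Le Treust, Zaidi and Lasaulce [1]. They derive an achievable rate region for a broadcast wiretap channel whose two decoders know different parts of the state. They then propose to bound the min-max level of a four-player game by letting one player send the others their future actions with such a code. We ask how much punishment this channel can support at best, by any method. Our setting differs from the game of [1] in two ways.

- The opponent observes the moves that enter the utility. The encoder's channel input does not enter the utility, and the state is drawn by nature, as in the channel model of [1].
- The opponent may act on the channel, which [1, Theorem 8] excludes.

The answer is a single-letter quantity $C$, which we call the punishment capacity. It gives a lower bound on the min-max level of every game in this class. One sequence of games attains the bound asymptotically for all channels. In this setting we therefore determine how large the effect studied in [8] can be. We also show that punishment through secure messages can miss almost the whole range of utilities, however much the underlying coding theorem is improved.

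The formula for $C$ is built on the intrinsic information of Maurer and Wolf [9], in the multipartite form of [10]. In key agreement this quantity is only an upper bound. It can be loose [11], and it can be positive when no key exists [12], [13]. For punishment it turns out to be achievable.

Sec. II gives the model and the main results, and Sec. III compares them with earlier work. The lower bound is proved in Sec. IV and its tightness in Sec. V. Sec. VI treats binary channels, and Sec. VII concludes.

## II. Channel and game model

All alphabets are finite and logarithms are in base $2$. We write $h$ for the binary entropy, $D(\cdot\|\cdot)$ for the relative entropy, $d(\cdot\|\cdot)$ for its binary version, and co for the convex hull. The total correlation of three random variables given a fourth is

$$
\begin{aligned}
\mathsf I(L_1;L_2;L_3|K)&=\sum_{k=1}^3H(L_k|K)-H(L_1,L_2,L_3|K)\\
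&=H(L_2|K)+H(L_3|K)-H(L_2,L_3|L_1,K).
\end{aligned}\tag{1}
$$

The total correlation of a law $Q$ on a product of three sets satisfies

$$
\mathsf I(Q)=\min_{\rho\text{ product}}D(Q\|\rho).\tag{2}
$$

A *channel* consists of an i.i.d. state $S\sim P_S$ and a memoryless transition

$$
T:\mathcal X\times\mathcal S\times\Xi\longrightarrow\Delta(\mathcal V_2\times\mathcal V_3\times\mathcal Z).
$$

The encoder $P_1$ knows $V_1=(X,S)$. The decoders $P_2$ and $P_3$ receive $V_2$ and $V_3$. The opponent $P_4$ chooses a jamming symbol $\xi\in\Xi$ and knows $O=(\xi,Z)$. We put $V=(V_1,V_2,V_3)\in\mathcal V$. The channel of [1] is the case

$$
|\Xi|=1,\qquad S=(S_1,S_2),\qquad V_2=(Y_1,S_1),\qquad V_3=(Y_2,S_2).
$$

**Definition 1.** A game $G$ consists of finite sets of moves $\mathcal B_1,\dots,\mathcal B_4$ and a utility $u(b,b_4)$ for $P_4$, where $b=(b_1,b_2,b_3)$. Each stage of the repeated game $(G,T,n)$ is played as follows.

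- Simultaneously, each player $P_k$ chooses a move $b_k$. In addition, $P_1$ chooses a map $f:\mathcal S^n\to\mathcal X^n$ and $P_4$ chooses $\xi^n\in\Xi^n$.
- A fresh sequence $S^n$ is drawn, and the channel is used $n$ times with input $X^n=f(S^n)$.
- All players observe $b$. Each team member $P_k$ observes $V_k^n$, and $P_4$ observes $Z^n$.

Players have perfect recall and randomize privately and independently.

The map $f$ gives the encoder non-causal knowledge of the state within a stage.

**Definition 2.** Let $\gamma^N$ be the expected average utility of $P_4$ over $N$ stages, and put

$$
v^N=\min_{\tau_1,\tau_2,\tau_3}\max_{\tau_4}\gamma^N(\tau_1,\dots,\tau_4),\qquad v^\infty(G,T,n)=\inf_{N\ge1}v^N .
$$

The one-shot level $v^1=v^1(G)$ does not depend on the channel. The team can forget the past and restart, so $Nv^N$ is subadditive. Hence $v^N\to v^\infty$, and the team guarantees $v^\infty$.

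If $|\Xi|=1$, the signals do not depend on the actions of $P_4$, which is the hypothesis of [1, Theorem 8]. Her stage-by-stage best reply is then optimal for all horizons at once. In that case $v^\infty$ is the uniform min-max of [1, Definition 6].

### A. Main results

**Definition 3.** An *attack* $\omega=(q,w)$ consists of a law $q\in\Delta(\Xi)$ and a transition $w$ from $\Xi\times\mathcal Z$ to a finite set $\mathcal J$. Given an input law $p(x|s)$, draw $(S,X)\sim P_S\,p$ and, independently, $\xi\sim q$. Apply $T$, and then draw $J\sim w(\cdot|O)$. The *punishment capacity* is

$$
C(T)=\max_p\min_\omega F(p,\omega),\qquad F(p,\omega)=\mathsf I(V_1;V_2;V_3|J).\tag{3}
$$

Lemma 2 below shows that $|\mathcal J|\le|\Xi||\mathcal Z|+1$ suffices and that both extrema are attained.

For a game $G$ and $r\ge0$, define

$$
\Psi_G(r)=\min\Big\{\sum_j\alpha_j\max_{b_4}\mathbb E_{Q_j}u(\cdot,b_4)\ :\ \sum_j\alpha_j\,\mathsf I(Q_j)\le r\Big\}.
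$$

The minimum is over finite probability vectors $\alpha$ and laws $Q_j$ on the team's moves. The possible values of the two sums form a compact convex subset of $\mathbb R^2$. Thus $\Psi_G$ is nonincreasing and right-continuous, and $\Psi_G(0)=v^1$.

**Theorem 4.** *For every game $G$, channel $T$ and $n\ge1$,*

$$
v^\infty(G,T,n)\ge\Psi_G\big(nC(T)\big).\tag{4}
$$

*If $u$ takes values in $[0,1]$, then $d(v^\infty\|v^1)\le nC(T)$.*

The next theorem is the main result. It concerns games which a team without correlation almost never wins.

**Theorem 5.**

*(i) Every game with utilities in $[0,1]$ and $v^1\ge1-2^{-m}$, where $m\geq 1$, satisfies*

$$
v^\infty(G,T,n)\ge1-\frac{nC(T)+1}{m}.
$$

*(ii) There are games $G_1,G_2,\dots$ with utilities in $\{0,1\}$ and $v^1(G_m)\ge1-2^{-m}$ such that, for every channel $T$,*

$$
v^\infty(G_m,T,n)\longrightarrow\max\Big(0,\,1-\frac{C(T)}E\Big)
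$$

*as $n\to\infty$ with $m/n\to E\in(0,\infty)$.*

The bound is also sharp with one channel use per stage. To state this, define the risk-sensitive one-shot level

$$
\kappa(G)=\min_{\rho\text{ product}}\ \max_{b_4}\ \Big[-\log\mathbb E_\rho\,2^{-u(\cdot,b_4)}\Big].
$$

**Theorem 6.**

*(i) For every channel, $\sup_G\,[\kappa(G)-v^\infty(G,T,1)]=C(T)$. The supremum is over finite games with real utilities.*

*(ii) For every game and every $r\ge0$, the minimum of $v^\infty(G,T,1)$ over the channels with $C(T)\le r$ equals $\Psi_G(r)$.*

## III. Interpretation

By Theorems 4 and 5, $v^\infty=v^1$ for all $G$ and $n$ if and only if $C=0$. This is the counterpart in our model of the characterization in [8]. When $C>0$, the theorems give the largest possible effect of the signals.

If $|\mathcal X|=|\mathcal S|=|\Xi|=1$, then $C$ is the intrinsic information $I(V_2;V_3\!\downarrow\!Z)$ of [9]. Theorem 5 gives this quantity an exact operational meaning for every finite source. With $n$ samples per stage, a team can win with probability near $1$ a game that it would otherwise win with probability at most $2^{-nE}$. This is possible precisely when $E\le I(V_2;V_3\!\downarrow\!Z)$.

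The method of [1] keeps only the decoded messages. Ideally, it replaces $n$ channel uses by two noiseless links with $2^{nR_1}$ and $2^{nR_2}$ letters, both invisible to $P_4$. By (1) and (3), these links have punishment capacity $n(R_1+R_2)$. A reduction to secure links is therefore limited by the secrecy sum-capacity. Sec. VI-C shows that the latter can vanish while $C>0$.

One point in [1, Theorem 8] needs care. The bound stated there is the minimum of the opponent's best-reply utility over the convex hull of four sets: the product laws and three sets $\mathbb Q_1,\mathbb Q_2,\mathbb Q_3$, one for each choice of encoder. This hull contains all point masses, so it is the whole simplex. The printed bound is thus the correlated min-max, which is not an upper bound in general. For instance, the game of Sec. VI-B with a useless channel has $v^\infty=1$ and correlated min-max $1/2$. The time-sharing argument sketched in [1] leads instead to the minimum over the *union* of the four sets. We call this value $\nu$ and use it for comparison.

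Finally, moves may have components that do not affect the utility. The lower bounds therefore allow public discussion at any finite rate. The strategy of Sec. V uses neither discussion nor non-causal knowledge of the state.

## IV. Proof of Theorem 4

The opponent degrades her own observations, and we track the correlation that remains hidden from the degraded record. The idea of garbling comes from [8] and [9], and the behavior of total correlation under public messages from [10]. We use the minimax theorem in the following form.

**Lemma 1** (Fan [16]). *Let $\mathcal H$ be a nonempty convex set of continuous concave functions on a nonempty compact convex set $\mathcal P$. Then*

$$
\max_{x\in\mathcal P}\inf_{g\in\mathcal H}g(x)=\inf_{g\in\mathcal H}\max_{x\in\mathcal P}g(x).
$$

Fix an input law $p$. Let $\mu_\xi$ be the law of $O$ when the jamming symbol is $\xi$, and let $\mathcal O$ be the union of the supports of these laws. For $o\in\mathcal O$, let $Q_o$ be the law of $V$ given $O=o$. It does not depend on the attack. For $\pi\in\Delta(\mathcal O)$, put $Q_\pi=\sum_o\pi(o)Q_o$. Define the compact convex sets

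$$
\mathcal U=\text{co}\,\{\mu_\xi:\xi\in\Xi\},\qquad \mathcal K=\text{co}\,\{(\pi,\mathsf I(Q_\pi)):\pi\in\Delta(\mathcal O)\}.
$$

**Lemma 2.**

*(a) The values of $F(p,\cdot)$ are exactly the numbers $y$ such that $(\mu,y)\in\mathcal K$ for some $\mu\in\mathcal U$. Each value is obtained with $|\mathcal J|\le|\Xi||\mathcal Z|+1$.*

*(b) For every $\varepsilon>0$ there is an attack $\omega$ such that $F(p,\omega)\le C+\varepsilon$ for all $p$.*

*Proof.* (a) Given an attack, let $\alpha_j=\Pr(J=j)$ and let $\pi_j$ be the law of $O$ given $J=j$. Since $V-O-J$ is a Markov chain,

$$
F(p,\omega)=\sum_j\alpha_j\mathsf I(Q_{\pi_j}),\qquad \mu:=\sum_j\alpha_j\pi_j=\sum_\xi q(\xi)\mu_\xi .
$$

Conversely, every such decomposition of a law $\mu\in\mathcal U$ is produced by $w(j|o)=\alpha_j\pi_j(o)/\mu(o)$. Carathéodory's theorem gives the bound on $|\mathcal J|$. With this bound, $F$ is continuous on a compact set, so the extrema in (3) are attained.

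(b) By (1),

$$
F(p,\omega)=H(V_2|J)+H(V_3|J)-H(V_2,V_3|V_1,J).\tag{5}
$$

The first two terms are concave in $p$ and the third is linear. The functions $F(\cdot,\omega)$ form a convex set, because choosing between two attacks with a coin, and including the coin in $J$, is again an attack. Lemma 1 applies. ∎

**The reply of the opponent.** Fix the strategies of the team and an attack $\omega=(q,w)$ from Lemma 2(b). Player $P_4$ draws all her jamming symbols independently from $q$ and passes each observation independently through $w$. Let $K_t$ consist of the team's moves and the symbols $J$ from the stages before $t$. At stage $t$ she plays a best reply to the law of the team's move $B_t$ given $K_t$.

Let $M_{k,t}$ be everything $P_k$ has done and seen before stage $t$, and put

$$
\Theta_t=\mathsf I(M_{1,t};M_{2,t};M_{3,t}|K_t).
$$

Then $\Theta_1=0$ and $\Theta_t\ge0$. We show that

$$
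\Theta_{t+1}\le\Theta_t-\mathsf I(B_{1,t};B_{2,t};B_{3,t}|K_t)+n(C+\varepsilon).\tag{6}
$$

The index $t$ is dropped from the random variables below.

**The correlation spent by the moves.** Let $A_k$ be the whole action of $P_k$, including $f$ when $k=1$. Put $L_k=(M_k,A_k)$ and $L=(L_1,L_2,L_3)$. Each $A_k$ is drawn from $M_k$ with independent private randomness, so $\mathsf I(L_1;L_2;L_3|K)=\Theta_t$.

Put $K'=(K,B)$. Since $B_k$ is a function of $L_k$,

$$
H(L_k|K)\ge H(B_k|K)+H(L_k|K'),\qquad H(L|K)=H(B|K)+H(L|K').
$$

It follows that

$$
\mathsf I(L_1;L_2;L_3|K')\le\Theta_t-\mathsf I(B_1;B_2;B_3|K).\tag{7}
$$

**The correlation supplied by the channel.** Since $B$ is part of the conditioning,

$$
\Theta_{t+1}=\mathsf I(L_1,V_1^n;\,L_2,V_2^n;\,L_3,V_3^n\,|\,K',J^n).
$$

We bound the three terms of (1). For $k=2,3$,

$$
H(L_k,V_k^n|K',J^n)\le H(L_k|K')+\sum_{i=1}^nH(V_k(i)|J(i)).
$$

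The pair $(V_1^n,J^n)$ depends on $(L,K')$ only through $f$, which is part of $L_1$. Given $(L,K',V_1^n)$, the triples $(V_2(i),V_3(i),J(i))$ are independent, and the law of the $i$-th depends only on $V_1(i)$. The chain rule therefore gives

$$
\begin{aligned}
&H(L_2,L_3,V_2^n,V_3^n|L_1,V_1^n,K',J^n)\\
&\qquad=H(L_2,L_3|L_1,K')+\sum_{i=1}^nH(V_2(i),V_3(i)|V_1(i),J(i)).
\end{aligned}
$$

Let $p_i$ be the law of $X(i)$ given $S(i)$. By (1) and (5),

$$
\Theta_{t+1}\le\mathsf I(L_1;L_2;L_3|K')+\sum_{i=1}^nF(p_i,\omega).
$$

Together with (7), this proves (6).

**The utility of the opponent.** Summing (6) over $N$ stages gives

$$
\frac1N\sum_{t=1}^N\mathsf I(B_{1,t};B_{2,t};B_{3,t}|K_t)\le n(C+\varepsilon).
$$

Give the law of $B_t$ conditional on $K_t=c$ the weight $\Pr(K_t=c)/N$. This family is feasible in the definition of $\Psi_G(n(C+\varepsilon))$, and its average best-reply utility is $\gamma^N$. Letting $\varepsilon\to0$ proves (4).

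For any laws $Q,\rho$ and any move $b_4$, Jensen's inequality gives

$$
\mathbb E_Qu(\cdot,b_4)+D(Q\|\rho)\ge-\log\mathbb E_\rho2^{-u(\cdot,b_4)}.
$$

Choosing $\rho$ to attain (2), we get $\Psi_G(r)\ge\kappa(G)-r$. Hence

$$
v^\infty(G,T,n)\ge\kappa(G)-nC.\tag{8}
$$

Now let $0\le u\le1$ and apply (8) to the utility $\theta u$, with $\theta\ge0$. By convexity, $2^{-\theta u}\le1-u+u2^{-\theta}$. Therefore

$$
nC\ge-\theta v^\infty-\log(1-v^1+v^12^{-\theta}).
$$

Since $v^\infty\le v^1$, the supremum of the right side over $\theta\ge0$ is $d(v^\infty\|v^1)$. ∎

## V. Proof of Theorems 5 and 6

Theorem 5(i) follows from Theorem 4 and the inequality $d(a\|b)\ge(1-a)\log\frac1{1-b}-1$. The inequality "$\le$" in Theorem 6(i) is (8). It remains to construct the games.

Think of a function $\phi:\mathcal V\to\mathbb R$ as a bet which multiplies the team's capital by $2^{\phi}$. The opponent will choose the bet from a menu. Against independent moves, the menu must contain a bet that does not increase the expected capital. Against the channel observations, every bet must give growth at average rate nearly $C$, even though the opponent chooses after seeing $O$.

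Scores obtained from a minimax argument and multiplied along a sequence are used in adversarial hypothesis testing [14], [15]. The additional step here is to price the opponent's observations by a hyperplane lying below $\mathcal K$.

From now on, $p$ attains the maximum in (3).

**Lemma 3.** *For every $\delta>0$ there are a function $\lambda:\mathcal O\to\mathbb R$ and a finite set $\Phi$ of real functions on $\mathcal V$ such that:*

*(a) $\mathbb E_{\mu_\xi}\lambda\ge C-\delta$ for every $\xi\in\Xi$;*

*(b) $\mathbb E_{Q_o}\phi\ge\lambda(o)$ for every $\phi\in\Phi$ and $o\in\mathcal O$;*

*(c) for every product law $\rho$ on $\mathcal V$, some $\phi\in\Phi$ satisfies $\mathbb E_\rho2^\phi\le1$.*

*Proof.* By Lemma 2(a), the compact convex set $\mathcal K$ is disjoint from the closed convex set $\mathcal U\times(-\infty,C-\delta]$. So there are $a\in\mathbb R^{\mathcal O}$ and $s,c\in\mathbb R$ with

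$$
a\cdot\pi+sy>c>a\cdot\mu+sy'
$$

for all $(\pi,y)\in\mathcal K$, $\mu\in\mathcal U$ and $y'\le C-\delta$. Letting $y'\to-\infty$ shows that $s\ge0$, and taking $\pi=\mu$ shows that $s\ne0$.

Put $\lambda(o)=(c-a(o))/s$. The right inequality gives (a). The left inequality and compactness give an $\eta>0$ such that

$$
\mathsf I(Q_\pi)\ge\mathbb E_\pi\lambda+2\eta\qquad\text{for all }\pi\in\Delta(\mathcal O).\tag{9}
$$

Fix a product law $\rho$ and consider the convex set $\mathcal D_\rho=\{\phi\in\mathbb R^{\mathcal V}:\mathbb E_\rho2^\phi\le1\}$. Every law $Q$ satisfies

$$
\sup_{\phi\in\mathcal D_\rho}\mathbb E_Q\phi\ge D(Q\|\rho).
$$

Indeed, if $Q\ll\rho$, take $\phi=\log[((1-\varepsilon)Q+\varepsilon\rho)/\rho]$ on the support of $\rho$ and let $\varepsilon\to0$. Otherwise, take $\phi$ equal to $0$ on that support and arbitrarily large outside it.

With (2) and (9), this gives

$$
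\max_{\pi\in\Delta(\mathcal O)}\ \inf_{\phi\in\mathcal D_\rho}\big[\mathbb E_\pi\lambda-\mathbb E_{Q_\pi}\phi\big]\le-2\eta .
$$

By Lemma 1, a single $\phi\in\mathcal D_\rho$ satisfies $\mathbb E_{Q_o}\phi\ge\lambda(o)+\eta$ for all $o$. Put $\phi_\rho=\phi-\eta$. This function satisfies (b), and $\mathbb E_{\rho'}2^{\phi_\rho}<1$ for all $\rho'$ in a neighborhood of $\rho$.

The set of product laws is compact, so finitely many of these neighborhoods cover it. The corresponding functions $\phi_\rho$ form $\Phi$. ∎

**The games $G_m$.** Let $\mathcal N_m=\{1,\dots,2^{m^2}\}$. Call a family $\mathcal F$ of subsets of $\mathcal N_m^3$ *admissible* if every product law gives probability at most $2^{-m}$ to at least one member of $\mathcal F$. The game $G_m$ is as follows.

- $P_1$ chooses an admissible family $\mathcal F$ and a number in $\mathcal N_m$.
- $P_2$ and $P_3$ each choose a number in $\mathcal N_m$.
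- $P_4$ selects one member from every admissible family.
- The utility is $0$ if the triple of numbers lies in the selected member of $\mathcal F$, and $1$ otherwise.

This definition does not involve the channel. If the team randomizes independently, the three numbers have a product law conditionally on $\mathcal F$. Player $P_4$ can then select a member of conditional probability at most $2^{-m}$. Hence $v^1(G_m)\ge1-2^{-m}$.

If $C=0$, Theorem 5(ii) now follows from part (i). Assume that $C>0$. Fix $0<\delta<C/2$, and take $\lambda$ and $\Phi$ from Lemma 3. Let $\sigma$ bound $|\lambda|$ and $|\phi|$ for all $\phi\in\Phi$.

**An admissible family.** Put $\ell=\lceil m/(C-2\delta)\rceil$. For large $m$ we have $|\mathcal V_k|^\ell\le2^{m^2}$, and we identify each $\mathcal V_k^\ell$ with a subset of $\mathcal N_m$. A triple of such strings is a sequence $b(1),\dots,b(\ell)$ in $\mathcal V$.

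A *plan* $\beta$ assigns a bet $\phi_i\in\Phi$ to each prefix $b(1),\dots,b(i-1)$, for $1\le i\le\ell$. Define

$$
\mathcal A_\beta=\Big\{b\in\mathcal V^\ell:\ \sum_{i=1}^\ell\phi_i(b(i))\ge m\Big\},\qquad\mathcal F^*=\{\mathcal A_\beta:\beta\text{ a plan}\}.
$$

We check that $\mathcal F^*$ is admissible. Consider a product law on $\mathcal N_m^3$. If it gives no mass to $\mathcal V_1^\ell\times\mathcal V_2^\ell\times\mathcal V_3^\ell$, there is nothing to prove. Otherwise, condition on this set. The law remains a product, and the probability of each $\mathcal A_\beta$ can only increase.

The three strings are now independent, so the law of $b(i)$ given any prefix is a product law on $\mathcal V$. Let $\beta$ choose the bet given by Lemma 3(c) for that law. Successive conditioning gives

$$
\mathbb E\,2^{\sum_i\phi_i(b(i))}\le1 .
$$

By Markov's inequality, $\mathcal A_\beta$ has probability at most $2^{-m}$.

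**The strategy of the team.**

- At each channel use, the encoder draws $X$ from $p(\cdot|S)$ with fresh randomness. She always chooses the family $\mathcal F^*$.
- Each team member stores her observations $V_k$ in a queue.
- If the queues contain at least $\ell$ samples, each member plays her $\ell$ oldest samples and deletes them. We call such a stage *active*. At other stages she plays a fixed number.

The active stages are deterministic. If $\ell\le n$, every stage after the first is active. If $\ell>n$, exactly $\lfloor(N-1)n/\ell\rfloor$ of the first $N$ stages are active. Their limiting frequency is thus $\min(1,n/\ell)$.

**Analysis of an active stage.** Fix any strategy of $P_4$. Given the past and the jamming symbol $\xi$, a channel use produces $O\sim\mu_\xi$ and $V\sim Q_O$. A sample $V$ has no further effect on the play until the team uses it. We may therefore draw only $O$ at the time of the channel use, and draw $V$ from $Q_O$ at the stage where it is played, after $P_4$ has chosen her move.

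Consider an active stage, and number its samples $1,\dots,\ell$. The move of $P_4$ selects some $\mathcal A_\beta\in\mathcal F^*$. In the order of drawing just described:

- $\lambda(O(i))$ has conditional mean at least $C-\delta$, by Lemma 3(a);
- $\phi_i(V(i))$ has conditional mean at least $\lambda(O(i))$, by Lemma 3(b).

Subtracting the conditional means and summing over $i$ gives two sums of martingale differences, each of variance at most $\ell\sigma^2$. By Chebyshev's inequality, both sums are at least $-\ell\delta/2$, except with probability at most $8\sigma^2/(\ell\delta^2)$. When they are,

$$
\sum_{i=1}^\ell\phi_i(V(i))\ \ge\ \sum_{i=1}^\ell\lambda(O(i))-\frac{\ell\delta}2\ \ge\ \ell(C-2\delta)\ \ge\ m,
$$

and the utility is $0$. Consequently,

$$
v^\infty(G_m,T,n)\le1-\min\Big(1,\frac n\ell\Big)+\frac{8\sigma^2}{\ell\delta^2}.
$$

As $n\to\infty$ with $m/n\to E$, the right side tends to $\max(0,1-(C-2\delta)/E)$. Letting $\delta\to0$ and using part (i) proves Theorem 5(ii). ∎

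**One channel use per stage.** For Theorem 6(i), take any $\delta>0$ and the game

$$
\mathcal B_k=\mathcal V_k\quad(k\le3),\qquad\mathcal B_4=\Phi,\qquad u(b,\phi)=-\phi(b).
$$

Lemma 3(c) gives $\kappa(G)\ge0$. Let the encoder use $p$, and let each member play her latest observation. By Lemma 3(b) and (a), the expected utility at every stage after the first is at most $-\mathbb E\lambda(O)\le-C+\delta$. Hence $\kappa(G)-v^\infty\ge C-\delta$.

For Theorem 6(ii), let $(\alpha_j,Q_j)_j$ attain $\Psi_G(r)$. Draw $Z\sim\alpha$ and $(B_1',B_2',B_3')\sim Q_Z$. This defines a channel without inputs, with $S=(Z,B_1')$, $V_2=B_2'$ and $V_3=B_3'$. The attack $J=Z$ shows that $C\le r$. If each member plays her latest $B_k'$, then $v^\infty\le\Psi_G(r)$. Theorem 4 gives the reverse inequality for every channel with $C\le r$. ∎

## VI. The case of binary channels

There is no jamming in this section.

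### A. Side information at the decoders increases the punishment capacity

The binary counterpart of the Gaussian model in [1, Sec. V-A] is

$$
Y_1=X\oplus S_2\oplus W_1,\qquad Y_2=X\oplus S_1\oplus W_2,\qquad Z=X\oplus S_1\oplus S_2\oplus W_3 .
$$

The noises $W_1,W_2,W_3$ are independent of each other and of $(X,S_1,S_2)$. The two states may be correlated.

The last entropy in (5) equals $H(W_1)+H(W_2)$ for every attack, so $J=Z$ is optimal. Since $Y_k\oplus Z=S_k\oplus W_k\oplus W_3$, we have

$$
H(Y_k,S_k|Z)\le H(S_k)+H(W_k\oplus W_3).
$$

Equality holds for both values of $k$ when $X$ is uniform and independent of the state. Therefore

$$
C=\sum_{k=1}^2\big[H(S_k)+H(W_k\oplus W_3)-H(W_k)\big].\tag{10}
$$

If the decoders see only $Y_1$ and $Y_2$, the same argument gives $C=\sum_k[H(S_k\oplus W_k\oplus W_3)-H(W_k)]$. Their side information is thus worth exactly $\sum_kH(S_k|S_k\oplus W_k\oplus W_3)$.

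### B. The lower bound gives the exact level of a matching game

In the previous channel, remove the states and let $W_3$ be uniform. Let $W_1$ and $W_2$ equal $1$ with probability $e\le1/2$. By (10), $C=2(1-h(e))$, which is twice the sum-capacity of this broadcast channel. Consider binary moves and the utility

$$
u=\tfrac12\mathbf 1\{b_2\ne b_1\}+\tfrac12\mathbf 1\{b_3\ne b_1\}+\mathbf 1\{b_4=b_1\}.
$$

We claim that $v^\infty(G,T,1)=\frac12+e$. The team obtains this value by sending uniform bits and playing $(X,Y_1,Y_2)$ at the next stage.

For the converse, take any law $Q$. Let $a\le1/2$ be the probability of the less likely value of $b_1$. Let $c$ be the average of the two mismatch probabilities, and put $x=a-c$. The best-reply utility is $1-x$. If $x>0$, Fano's inequality and the concavity of $h$ give

$$
\mathsf I(Q)\ge I(B_1;B_2)+I(B_1;B_3)\ge2\big(h(a)-h(c)\big)\ge2\big(1-h(\tfrac12-x)\big).
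$$

The last expression, extended by $0$ for $x\le0$, is convex in $x$, and it is strictly increasing for $x>0$. Jensen's inequality gives $\Psi_G(C)\ge\frac12+e$, and Theorem 4 proves the claim. Uncoded play is thus optimal, as it is for matched source-channel pairs [17].

### C. Almost full punishment is possible without any secret key

Let $X\in\{0,1\}$, let $W$ be uniform on $\{0,1,2\}$, and put

$$
Y_k=X\oplus\mathbf 1\{W=k\}\quad(k=1,2),\qquad Z=\begin{cases}*&\text{if }W=0,\\(W,X)&\text{if }W\ne0.\end{cases}
$$

Call this channel $T_0$. It has no state and belongs to the model of [1]. With a uniform input, it produces the distribution of Acín, Cirac and Masanes [12].

**Theorem 7.** *Over $T_0$, no two team members can agree on a secret key at a positive rate, even with unlimited public discussion. Nevertheless, $C(T_0)=1/3$. For $m=\lfloor n/3\rfloor$, the repeated game $(G_m,T_0,n)$ satisfies*

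$$
\nu=v^1\ge1-2^{-m},\qquad v^\infty\longrightarrow0\quad(n\to\infty).
$$

*Proof.* The first claim follows from the argument of [12]. Let $J=X$ if $W=2$, and $J=*$ otherwise. This is a function of $Z$. If $J\ne*$, then $Y_1=J$. If $J=*$, then $Y_1$ is a fresh fair bit, independent of $(X,Y_2)$. So, for any inputs, $P_2$ could generate her outputs from the symbols $J$ and private coins. Given these symbols and the discussion, her view is independent of the views of $P_1$ and $P_3$. This rules out a key [9], [18]. The same holds for $P_3$, and every pair contains $P_2$ or $P_3$.

*The capacity.* The event $Y_1=Y_2$ has probability $1/3$. On this event $Y_1=X$, and $J$ is independent of $X$ under any attack. For a uniform input, it follows that

$$
F\ge I(X;Y_1,Y_2|J)\ge I\big(X;Y_1,Y_2\,\big|\,J,\mathbf 1\{Y_1=Y_2\}\big)\ge\tfrac13 .
$$

For the reverse inequality, let $J=Z$ with probability $1/2$, and $J=*$ otherwise. If $J\ne*$, all three variables are determined. The event $J=*$ has probability $2/3$, and on it $W$ has law $(\frac12,\frac14,\frac14)$ independently of $X$. By (5), $F\le\frac23(2-\frac32)=\frac13$ for every input law. Thus $C=1/3$, and Theorem 5(ii) gives $v^\infty\to0$.

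*The value of $\nu$.* The team's actions are $A_1=(B_1,X^n)$, $A_2=B_2$ and $A_3=B_3$. The four signals are

$$
\Sigma_1=(B,X^n),\quad\Sigma_2=(B,Y_1^n),\quad\Sigma_3=(B,Y_2^n),\quad\Sigma_4=(B,Z^n).
$$

By [1, Definition 7], a law in $\mathbb Q_j$ must satisfy, for each team member $k\ne j$,

$$
H(A_k)\le I(U_k;\Sigma_k,A_k)-I(U_k;\Sigma_4).\tag{11}
$$

Here $U_k$ is some variable that is independent of the signals given the actions.

Each of $Y_1$ and $Y_2$ is the output of a binary symmetric channel with crossover probability $1/3$. Such an output can be simulated from $Z$: return $X$ if $W=1$, and a fair bit otherwise. So for $k\in\{2,3\}$ the right side of (11) is at most $0$, and $B_k$ is constant.

For $k=1$, the right side of (11) is at most $I(U_1;A_1|B)\le H(A_1|B)$. Then $A_1$ is independent of $B$, and $B_1$ is constant.

In each $\mathbb Q_j$, at most one move is therefore random, so the moves have a product law. This gives $\nu=v^1$. ∎

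The effect is already visible with $n=1$ and binary moves. Let $u=1$ if $b_1\ne b_2=b_3$, let $u=-2$ if $b_1=b_2=b_3\ne b_4$, and let $u=0$ otherwise. For independent moves, put $a_j=\Pr(b_1=j)$ and $c_j=\Pr(b_2=b_3=j)$. The best-reply utility is

$$
a_0c_1+a_1c_0-2\min(a_0c_0,a_1c_1).
$$

It is nonnegative by the arithmetic-geometric mean inequality, and it vanishes if $b_2\ne b_3$ surely. Hence $v^1=0$. Sending uniform bits over $T_0$ and playing $(X,Y_1,Y_2)$ gives $v^\infty\le-1/3$.

Two active team members also suffice. Pauwels, Gisin and Renner [13, Theorem 1] give a source of two bits and a trit with zero secret-key rate and positive intrinsic information. Take it as $(V_2,V_3,Z)$, with no channel input or state. By Theorem 5(ii), this source too brings the level of $G_m$ from nearly $1$ to nearly $0$, whenever $m/n\to E\in(0,C]$.

## VII. Conclusion

We have determined the punishment capacity of every finite broadcast wiretap channel with asymmetric side information, with or without jamming, in repeated games with public moves. It is a single-letter intrinsic information, and it is achieved by letting each team member play her raw observations. The team does not need to decode anything, because the utility function evaluates its moves jointly. This is why punishment can succeed where secure messages and secret keys are impossible.

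Our tightness results optimize over the game or over the channel, and the games $G_m$ are very large. We do not claim equality in (4) for every fixed pair $(G,T)$. Two features of the general game of [1] also remain outside our model: an opponent who observes the moves only through noise, and decoders whose hidden actions affect the channel.
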